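# A quasi-polynomial (2+ε)-approximation for big-bucket lot-sizing: Zero setup times, time-invariant costs and polynomially bounded demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-item lot-sizing on one big-bucket machine with zero setup times, where each item has its own time-invariant setup and holding costs. We first show that convexifying all $k$-period subproblems of a $T$-period problem can leave a ratio $\Omega(\sqrt{T/k})$ between the optimum and the lower bound. We then give a deterministic $(2+\varepsilon)$-approximation algorithm. It allows any number of items and respects arbitrary time-varying capacities exactly. For integer demands and capacities and fixed $\varepsilon$, its running time is quasi-polynomial in $T$ and the total demand. The main step shows that, with an $\varepsilon$ fraction of additional setups, any number of items with equal costs can be represented by a network of quasi-polynomial size. The same network gives a $(1+\varepsilon)$-approximation, within the same time bound, when the items share storage instead of production capacity.

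## 1. Introduction

In the big-bucket lot-sizing problem, several items compete for the capacity of one machine, and each item pays its own setup cost whenever it is produced. The problem is a basic model of production planning, and much research has been devoted to closing the gap between its best known plans and its best known lower bounds. Doostmohammadi and Akartunalı (2018) derived strong inequalities from two-period subproblems in the case of zero setup times, and they proposed $k$-period subproblems as the next step. Behind this programme lies the question of how much of the problem must be examined at once if the gap is to remain bounded on every instance.

We address this question for time-invariant costs. Our main contributions are:

- (i) a proof that, for fixed $k$, the $k$-period subproblems do not bound the gap;
- (ii) a structure theorem showing that a polylogarithmic number of periods suffices at any one time, provided that these periods are spread over all time scales and that quantities are aggregated over items with similar costs;
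- (iii) a resulting $(2+\varepsilon)$-approximation algorithm, and hence a lower bound within this factor of the optimum.

In (ii) and (iii), demands and capacities are integers, and the complexity is measured in terms of the horizon and the total demand. The algorithm therefore runs in quasi-polynomial time when the demands are polynomially or quasi-polynomially bounded. It needs no spare capacity and no bound on the ratios between costs. To our knowledge, it is the first constant-factor guarantee for this problem in quasi-polynomial time.

### 1.1. Literature review

The problem is strongly NP-hard even without setup times (Chen & Thizy, 1990). Its lower bounds have mostly come from small subproblems: one item (Manne, 1958; Barany, Van Roy, & Wolsey, 1984), one period (Miller, Nemhauser, & Savelsbergh, 2003), or two periods (Akartunalı, Fragkos, Miller, & Wu, 2016; Doostmohammadi & Akartunalı, 2018). Bitran and Matsuo (1986) gave data-dependent error bounds for Manne's formulation. Federgruen, Meissner, and Tzur (2007) designed interval heuristics that are asymptotically optimal under uniform bounds on the parameters. In general, relax-and-fix heuristics have unbounded worst-case ratios even for time-invariant data (Absi & van den Heuvel, 2019).

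Constant factors are known for related models. The single-item problem has a fully polynomial approximation scheme (van Hoesel & Wagelmans, 2001). If one joint setup cost replaces the item setup costs, there is a 2-approximation for constant capacities (Levi, Lodi, & Sviridenko, 2008) and a 10-approximation in general (Li, 2016). The closest result with item setup costs is due to Chen, Li, and Liang (2025). Their 2-approximation for fixed charge transportation with sink-independent costs covers the case in which holding costs vanish and all demand occurs in the last period. These algorithms run in polynomial time.

We use several established ideas. Grouping items with similar costs goes back to hierarchical planning (Bitran & Hax, 1977). Charging the edges of a basic solution to the vertices of a forest is as in Lenstra, Shmoys, and Tardos (1990) and Chen et al. (2025). Section 4 draws on linear grouping (Fernandez de la Vega & Lueker, 1981), on shifted decompositions (Hochbaum & Maass, 1985; Arora, 1998), and on the recursive guessing of load profiles (Bansal, Chakrabarti, Epstein, & Schieber, 2006). The new difficulty is that the size of a lot depends on the item's next setup. A dynamic program thus appears to need a separate state for every item, and no rounding error may be passed on to the capacities.

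Section 2 presents the formulation, the main theorem and the gap of the $k$-period relaxations. Section 3 aggregates items, and Section 4 proves the structure theorem. We derive the algorithms in Section 5 and show in Section 6 that the ratio cannot be brought arbitrarily close to one under a standard complexity assumption. We conclude with open questions.

## 2. Big-bucket lot-sizing and its k-period relaxations

Let $I$ be the set of items and $1,\dots,T$ the periods. Intervals $[a,b]$ are sets of integers, and $d^i[a,b]=\sum_{u=a}^b d^i_u$. The variables $x^i_t$, $y^i_t$ and $s^i_t$ denote production, setup and stock, with $s^i_0=0$.

$$z^*=\min \sum_{t=1}^T\sum_{i\in I}\big(f^iy^i_t+h^is^i_t\big) \tag{1}$$

$$x^i_t+s^i_{t-1}-s^i_t=d^i_t \qquad i\in I,\ t\in[1,T] \tag{2}$$

$$\sum_{i\in I}x^i_t\le C_t \qquad t\in[1,T] \tag{3}$$

$$x^i_t\le M^i_ty^i_t \qquad i\in I,\ t\in[1,T] \tag{4}$$

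$$x,s\ge0,\qquad y \text{ binary}. \tag{5}$$

Here $M^i_t=\min\{C_t,d^i[t,T]\}$, and quantities are measured in units of capacity. The costs $f^i,h^i$ are nonnegative rationals, and demands and capacities are nonnegative integers.

Let $D$ be the total demand and $\Lambda=\log_2(TD)$. We assume that the instance is feasible, that $T,D\ge2$, and that every item has some demand, so that $|I|\le D$. For fixed $y$ the problem is a network flow problem. Hence every optimal setup vector extends to an integer optimal solution with no final stock.

**Theorem 1.** *Let $0<\varepsilon\le1$. Under the assumptions above, a deterministic algorithm finds a feasible solution of (1)–(5) with cost at most*

$$(1+\varepsilon)z^*+\sum_{t=1}^T\max_{i\in I}f^iy^{*i}_t\ \le\ (2+\varepsilon)z^*,$$

*where $y^*$ is any optimal setup vector. Its running time is $\exp\big((\Lambda/\varepsilon)^{O(1/\varepsilon)}\big)$ times a polynomial in the input length.*

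Apart from the factor $1+\varepsilon$, the loss is thus at most one repetition of the most expensive setup in each period.

### 2.1. The k-period relaxations

For a set $P$ of periods, let $X^P$ be defined by (2), (4), (5) and the constraints (3) for $t\in P$. Let $z_k$ be the minimum of (1) over

$$\bigcap_{|P|\le k}\operatorname{conv}(X^P).$$

For $k\ge2$, this intersection satisfies all $(\ell,S)$ inequalities. It also satisfies every inequality valid for the two-period sets $X^{2PL}$ of Akartunalı et al. (2016), whether or not the two periods are consecutive.

**Proposition 1.** *For all $k\ge1$ and $T\ge2k+1$, there is an instance with three items, constant capacity and $D\le3T^2$ for which $z_k\le2$ and $z^*\ge\frac{\sqrt2}{3}\sqrt{T/k}-\frac12$.*

*Proof.* Put $n=T-k-1$, $C_t=3n$ and $\theta=1/(kT)$. Let $f=(1,0,0)$ and $h=(0,\theta,\theta)$. The nonzero demands are $d^1_{T-1}=n$, $d^2_T=3n$, and $d^2_t=n$, $d^3_t=2n-1$ for $t<T$. Items 2 and 3 leave one spare unit in each period $t<T$, so the instance is feasible.

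In any solution, $S_t=s^2_t+s^3_t$ satisfies $S_t+x^1_t\le S_{t-1}+1$ for $t<T$. Squaring and summing gives $\sum_{t<T}(x^1_t)^2\le2\sum_tS_t+T$. If item 1 has $m$ setups, the cost is therefore at least
$$m+\tfrac\theta2\big(n^2/m-T\big)\ge n\sqrt{2\theta}-\tfrac12 .$$
Since $n\ge T/3$, the bound on $z^*$ follows.

Next we define a fractional point. Let $\bar x^1_t=1$ for $k<t<T$ and $\bar x^1_t=0$ otherwise. Let $\bar x^2_t=n+1-\bar x^1_t$ for $t<T$, $\bar x^2_T=3n-k$, and $\bar x^3=d^3$. Take $\bar y^1=\bar x^1/n$ and $\bar y^2=\bar y^3=1$. Then $\bar s^2_t=\min\{t,k\}$ for $t<T$, and the cost is at most 2.

Fix $P$ with $|P|\le k$. Produce all of item 1 in one uniformly random period of $[k+1,T-1]$, and put $\xi=x^1-\bar x^1$. Let $\Delta_t$ be the sum of $\xi_u$ over the maximal run $u=t+1,t+2,\dots$ of periods in $P$. Then $\Delta_t$ has mean zero, $\Delta_0=\Delta_T=0$, and $-\min\{t,k\}\le\Delta_t\le n-1$. Set
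$$s^2_t=\bar s^2_t+\Delta_t,\qquad x^2_t=\bar x^2_t+\Delta_t-\Delta_{t-1},$$
and leave $y^2$ and item 3 unchanged.

For $t\in P$ we have $x^2_t=\bar x^2_t-\xi_t$, so (3) holds. For $t\notin P$ we have $x^2_t=\bar x^2_t+\Delta_t$. In both cases $0\le x^2_t\le3n=M^2_t$. This random point lies in $X^P$, and its mean is the fractional point. ∎

## 3. Aggregating items with equal costs

Suppose that $I$ is partitioned into *classes*, and that all items of class $c$ have the same costs $f_c$ and $h_c$. Let $D_c(t)$ be the demand of class $c$ in $[1,t]$. A *demand* is a pair $(i,u)$ with $d^i_u>0$, and its *volume* is $d^i_u$.

**Definition 1.**

- A *setup set* for a class is a set $Y$ of item–period pairs such that every demand $(i,u)$ of the class has some $(i,\tau)\in Y$ with $\tau\le u$. The latest such $\tau$ is denoted by $\sigma_Y(i,u)$.
- The *requirement curve* $R_Y(t)$ is the total volume of the demands with $\sigma_Y(i,u)\le t$.
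- An *aggregate plan* consists, for each class, of a setup set $Y_c$ and integers $0=Q_c(0)\le\dots\le Q_c(T)=D_c(T)$, such that for all $c$ and $t$
$$Q_c(t)\ge R_{Y_c}(t),\qquad \sum_{c'}\big(Q_{c'}(t)-Q_{c'}(t-1)\big)\le C_t .$$
- Let $\ell_t=\max\{f_c:Q_c(t)>Q_c(t-1)\}$, with $\max\emptyset=0$. The *cost* of the aggregate plan is
$$\sum_cf_c|Y_c|+\sum_c\sum_th_c\big(Q_c(t)-D_c(t)\big)+\sum_t\ell_t. \tag{6}$$

**Example.** Suppose a class has $n$ items, each with one unit of demand in each of two periods. If $Q_c(1)=n+m$, then $Y_c$ needs $n$ setups in period 1 and at least $n-m$ in period 2. Treating the class as one item would count at most two setups. The requirement curve retains this lost information.

**Proposition 2.**

1. *An integer feasible solution with no final stock and cost $z$ gives an aggregate plan of cost at most $z+\sum_t\max_if^iy^i_t$.*
2. *An aggregate plan can be converted in polynomial time into a feasible solution of cost at most (6), with the same total production in each period.*

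*Proof.* For part 1, let $Y_c$ contain the pairs $(i,t)$ of the class with $x^i_t>0$, and let $Q_c$ be the cumulative production of the class. If $\sigma_{Y_c}(i,u)\le t$, then at least $d^i[1,u]$ units of item $i$ are produced by period $t$. Hence $Q_c\ge R_{Y_c}$, and the cost bound is immediate.

For part 2, associate with $(i,\tau)\in Y_c$ the *lot* formed by the demands of $i$ with $\sigma_{Y_c}(i,u)=\tau$. Consider the following transportation problem. Period $t$ supplies exactly $\sum_c(Q_c(t)-Q_c(t-1))$ units. It may serve lot $(i,\tau)$ if $t\le\tau$ and $f^i\le\ell_t$, at unit cost $h^i(\tau-t)$. Every solution gives a feasible production plan, whose holding cost equals the transportation cost plus a constant.

Producing the lots of each class in order of $\tau$, with cumulative output $Q_c$, is a solution because $Q_c\ge R_{Y_c}$. Its holding cost is the second term of (6). A basic optimal solution has no larger holding cost, and its support is a forest.

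Root each tree, and charge the setup cost of each edge to the endpoint farther from the root. Each vertex is charged at most once. Thus lot $(i,\tau)$ pays at most $f^i$, and period $t$ pays at most $\ell_t$. ∎

## 4. A small network for requirement curves

With few classes, the quantities $Q_c(t)$ can be enumerated. It remains to optimize over setup sets without keeping a state for each item. Throughout this section we fix one class. A *path* in a network with layers $0,\dots,T$ always runs from layer 0 to layer $T$.

**Theorem 2.** *For $0<\eta\le1$, one can construct in time $\exp\big((\Lambda/\eta)^{O(1/\eta)}\big)$ a layered network, with a length on each arc and a value at each node, that has the following properties. Write $v(t)$ for the value of a path at layer $t$.*

1. *From every path of length $\lambda$, one can recover a setup set $Z$ with $|Z|\le\lambda$ and $R_Z\le v$.*
2. *For every setup set $Y$, some path has length at most $(1+\eta)|Y|$ and satisfies $v\le R_Y$.*

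Only the number of setups is approximated. The inequalities between the curves hold exactly in every period.

We use the parameters
$$H=\lceil\log_2T\rceil,\quad J=\lfloor\log_2D\rfloor+1,\quad K=\lceil4/\eta\rceil,\quad L=3JHK,\quad W=2L+2J+3 .$$

### 4.1. Schemes and conforming setup sets

We subdivide the horizon recursively. An item is followed to a finer scale only where its demand is large. A short list of numbers will identify these items, so that they never have to be listed.

**Definition 2.** A *scheme* consists of the following.

- A rooted tree of intervals, called *cells*, with root $[1,T]$ at depth 0. Each cell of depth less than $H$ is partitioned by at most $W$ children. The cells of depth $H$ are single periods. Cells at different depths are distinct, even when they are the same interval.
- For each cell $[a,b]$ of depth less than $H$, integers $r_0,\dots,r_{J-1}\in[a-1,b]$.
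- An offset $\rho\in[1,K]$. A cell is *major* if its depth is 0 or is congruent to $\rho$ modulo $K$.

An item is *present* at the root, and at each child of a cell where it is active. Item $i$ is *active* at a cell $[a,b]$ if it is present there, the depth is less than $H$, and
$$d^i[r_j+1,b]\ge2^j\quad\text{for some } j. \tag{7}$$

The *breakpoints* of item $i$ are $T$ and the last periods of the major cells where $i$ is active. They divide the horizon into the *segments* of $i$, each ending at a breakpoint.

For a breakpoint $t'<T$, let $G(i,t')$ be the major cell of least depth that ends at $t'$ and where $i$ is active. Let $\gamma(i,t')$ be the first period of its last child where $i$ is active. If there is no such child, let $\gamma(i,t')$ be the first period of $G(i,t')$.

A cell is *visible from* $t$ if it lies between 0 and $K+1$ generations below a major cell containing $t$. A period is visible from $t$ if it is the first period of such a cell. Every cell lies at most $K-1$ generations below a major cell. Consequently all cells containing $t$, and all ancestors of visible cells, are visible from $t$.

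**Proposition 3.** *Let $S=[t'+1,t]$ be a segment of item $i$.*

1. *If $i$ is active at a cell meeting $S$, then this cell, its children and its grandchildren are visible from $t$.*
2. *If $t'>0$, then $G(i,t')$, its children and the period $t'+1$ are visible from $t$.*

*Moreover, a cell that has no child where $i$ is active lies within one segment of $i$.*

*Proof.* An active major cell meeting $S$ ends at a breakpoint, so it contains $t$. In part 1, apply this to the deepest major cell among the given cell and its ancestors.

In part 2, $G(i,t')$ is not the root. Its nearest major proper ancestor $G^+$ is active and, by minimality of depth, does not end at $t'$. Thus $G^+$ meets $S$ and contains $t$. Both $G(i,t')$ and the next cell of the same depth lie at most $K$ generations below $G^+$, and the latter starts at $t'+1$.

Finally, let $B$ have no active child. An active major cell that ends in $B$ must be $B$ or an ancestor of $B$. So only the last period of $B$ can be a breakpoint. ∎

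**Definition 3.** A setup set $Z$ *conforms* to a scheme if, for each item $i$:

- (C1) every cell where $i$ is active contains a setup of $i$;
- (C2) every setup of $i$ is visible from the last period of its segment.

For such a set, the *booking period* $\varphi(i,u)$ of a demand in the segment $[t'+1,t]$ is
$$\varphi(i,u)=\begin{cases}\sigma_Z(i,u)&\text{if }\sigma_Z(i,u)>t',\\ \gamma(i,t')&\text{otherwise.}\end{cases}$$
The *booked curve* $\widetilde R_Z(p)$ is the total volume of the demands with $\varphi(i,u)\le p$.

By (C1), item $i$ has a setup in $[\gamma(i,t'),t']$. Hence $\varphi\le\sigma_Z$, and
$$R_Z\le\widetilde R_Z. \tag{8}$$
Booking allows a segment to use a setup in an earlier segment without knowing its exact position.

### 4.2. Approximation by conforming setup sets

**Proposition 4.** *For every setup set $Y$, there are a scheme and a conforming setup set $Z$ such that $|Z|\le(1+\eta)|Y|$ and $\widetilde R_Z\le R_Y$.*

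*Proof.* Moving a setup to the start of a cell can raise the curve. We compensate with a few additional setups, each of which lowers the curve over many cells at once.

**Step 1: Building the tree.** We proceed by depth and construct sets $Y=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_H$.

Consider a cell $B=[a,b]$ of depth $k<H$. Let its parent end at $b^+$, with $b^+=T$ for the root. Let $n_B$ be the number of setups of $Y_k$ in $B$, and put $q=\lfloor n_B/L\rfloor$.

An item present at $B$ is *idle* if it has no setup of $Y_k$ in $B$. The *overhang* of an item $i$ present at $B$ consists of its demands $(i,u)$ with $b<u\le b^+$ and $\sigma_{Y_k}(i,u)\in B$. We perform the following operations, with $j$ ranging over $[0,J-1]$.

- **(a)** Let $r_j$ be the last period $r\in B$ such that at least $q$ idle items have $d^i[r,b]\ge2^j$. Give $q$ of these items a setup in period $r_j$. If there is no such period, put $r_j=a-1$.
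- **(b)** Give each idle item that is active at $B$ a setup in period $a$.
- **(c)** List the items whose overhang has volume at least $2^j$ and less than $2^{j+1}$. Order them by their last $Y_k$-setup in $B$, earliest first. Give the first $q$ items, or all of them if there are fewer, a setup in period $b$. If $q\ge1$ and the list is longer than $q$, *mark* the period of the $q$-th item's last $Y_k$-setup in $B$.
- **(d)** Start a child at $a$, at $b$, at $a+\lfloor(b-a+1)/2\rfloor$, at each $r_j\ge a$, and at each marked period. Add further starts so that every child contains at most $q/2$ setups of $Y_k$ outside its first period.

To obtain the further starts in (d), scan $B$ from the left. Start a child whenever the number of setups after the previous start, up to and including the current period, exceeds $q/2$. Each such start accounts for at least $(q+1)/2>n_B/(2L)$ setups, so there are at most $2L$ of them. Hence $B$ has at most $W$ children. The start at the midpoint ensures that cells of depth $H$ are single periods.

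Let $Y_{k+1}$ be $Y_k$ together with the additions from all cells of depth $k$. By the choice of $r_j$, at most $q$ idle items satisfy (7) for any one $j$. Thus each of (a), (b) and (c) adds at most $qJ$ setups. The total for $B$ is at most $n_B/(HK)$, and so
$$|Y_H|\le\Big(1+\frac1{HK}\Big)^H|Y|\le e^{1/K}|Y|. \tag{9}$$
By (b), $Y_H$ satisfies (C1).

**Step 2: Rounding the setups.** For $(i,\tau)\in Y_H$, let $F$ be the cell of least depth that contains $\tau$ and where $i$ is not active. Let $\hat\tau$ be the first period of the child of $F$ containing $\tau$. If $F$ has depth $H$, put $\hat\tau=\tau$.

Call $(i,\tau)$ *critical* if $F$ has a parent that is a major cell other than the root. The tree and the activity of items do not depend on the offset, and each setup is critical for at most one offset. We can therefore choose $\rho$ so that at most $|Y_H|/K$ setups are critical.

Let $Z$ consist of:

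- the pairs $(i,\hat\tau)$ for $(i,\tau)\in Y_H$;
- the pair $(i,t'+1)$ for each breakpoint $t'<T$ of $i$ such that the last $Y_H$-setup of $i$ in $G(i,t')$ does not lie in a child where $i$ is active.

In the second case that last setup is critical, and it determines $G(i,t')$. Hence, by (9),
$$|Z|\le(1+1/K)|Y_H|\le e^{2/K}|Y|\le(1+\eta)|Y|.$$

The set $Z$ is a setup set because $\hat\tau\le\tau$. It satisfies (C1), since $\hat\tau\in F$ and every active cell containing $\tau$ is an ancestor of $F$.

By Proposition 3, $F$ lies within one segment, so $\tau$ and $\hat\tau$ belong to the same segment. Either $F$ is the root, whose children are always visible, or its parent is active and Proposition 3(1) applies. Together with Proposition 3(2), this proves (C2).

**Step 3: Protected demands.** Fix a period $t$. Let $B_0,\dots,B_H$ be the cells containing $t$, indexed by depth, and put $B_{-1}=B_0$. For $\tau>t$, let $m(\tau)\le H-1$ be the largest $m$ with $\tau\in B_m$.

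We say that $\tau$ *protects* the demand $(i,u)$ *at level* $k$ if $(i,\tau)\in Y_k$, $t<\tau\le u$, and
$$i\text{ is present at }B_m\quad\text{and}\quad u\in B_{m-1},\qquad\text{where } m=\min\{k,m(\tau)\}.$$
Let $\Pi_k$ be the set of demands protected at level $k$. Then $\Pi_0$ consists exactly of the demands with $\sigma_Y(i,u)>t$. We claim that
$$\operatorname{vol}(\Pi_{k+1})\ge\operatorname{vol}(\Pi_k)\qquad(0\le k<H). \tag{10}$$

Write $B=B_k=[a,b]$ and $B'=B_{k+1}$, and use the notation of Step 1 for $B$. Consider a *lost* demand $(i,u)\in\Pi_k\setminus\Pi_{k+1}$.

A period outside $B'$ that protects it at level $k$ also protects it at level $k+1$. So every period protecting it at level $k$ lies in $B'$. In particular, $i$ is present at $B$ and $u\in B_{k-1}$. It follows that $\sigma=\sigma_{Y_k}(i,u)$ also protects it at level $k$. Hence $\sigma\in B'$ and $\sigma>t$.

By (d), at most $q/2$ items therefore have lost demands. We may assume $q\ge2$, since otherwise nothing is lost. We compensate separately for the losses inside $B$ and after $B$.

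*Losses with $u\in B$.* Since $\sigma$ fails to protect $(i,u)$ at level $k+1$, item $i$ is not active at $B$. Let $\tau_i$ be its first $Y_k$-setup after $t$. Its lost volume in $B$ is at most $d^i[\tau_i,b]$.

Among the items with such losses, choose $i$ to maximize $d^i[\tau_i,b]$, and choose $j$ with $2^j\le d^i[\tau_i,b]<2^{j+1}$. The total loss in $B$ is at most $(q/2)2^{j+1}=q2^j$.

Since (7) fails for $i$, we have $r_j\ge\tau_i>t$. The period $r_j$ starts a child of $B$, so it lies outside $B'$ and $m(r_j)=k$. Consider the $q$ idle items that received a setup at $r_j$ in (a). Their demands in $[r_j,b]$ belong to $\Pi_{k+1}$. They do not belong to $\Pi_k$, because the items are idle. Their volume is at least $q2^j$, which covers the loss.

*Losses with $u>b$.* Such a demand belongs to the overhang of $i$, and $\sigma$ is the last $Y_k$-setup of $i$ in $B$. The period $b\ge\sigma>t$ starts a child of $B$, so $m(b)=k$. A setup at $b$ therefore protects an item's whole overhang at level $k+1$. Thus no item with such a loss received a setup in (c).

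Among these items, take one with the largest overhang, and suppose it is on list $j$. The total loss after $B$ is at most $q2^j$. This item comes after the first $q$ on its list, so the marked period of that list is at most its last setup $\sigma\in B'$. The marked period starts a child of $B$, and hence it is at most $t$.

The overhang demands of the first $q$ items on the list thus have $\sigma_{Y_k}\le t$, so they are not in $\Pi_k$. By (c), they are in $\Pi_{k+1}$. Their volume is at least $q2^j$, which again covers the loss.

The two gains involve disjoint sets of demands, so (10) holds.

**Step 4: Protected demands are booked after $t$.** Let $\tau$ protect $(i,u)$ at level $H$, and put $m=m(\tau)$. Item $i$ is present at $B_m$, so the cell $F$ of Step 2 has depth at least $m$. Thus $\hat\tau$ is the first period of a cell of depth at least $m+1$ containing $\tau$. That cell does not contain $t$, and therefore
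$$\sigma_Z(i,u)\ge\hat\tau>t .$$

If $\varphi(i,u)=\sigma_Z(i,u)$, we are done. Otherwise $\varphi(i,u)=\gamma(i,t')$ for a breakpoint $t'$ with $\hat\tau\le\sigma_Z(i,u)\le t'<u$. As $\tau$ and $\hat\tau$ share a segment, $\tau\le t'$.

Moreover, $(i,t'+1)\notin Z$. So the last $Y_H$-setup $\tau^*$ of $i$ in $G=G(i,t')$ lies in a child $G'$ where $i$ is active. By definition, $\gamma(i,t')$ is at least the first period of $G'$.

Suppose this first period were at most $t$. Then $\tau\in G$, so $t<\tau\le\tau^*$, and $G'$ contains both $t$ and $\tau$. Its depth is then at most $m$, which gives $u\in B_{m-1}\subseteq G$. This contradicts $u>t'$. Hence $\varphi(i,u)>t$.

By (10), the volume booked after $t$ is at least $\operatorname{vol}(\Pi_H)\ge\operatorname{vol}(\Pi_0)$. This is the inequality $\widetilde R_Z(t)\le R_Y(t)$. ∎

### 4.3. Construction of the network

*Proof of Theorem 2.* The *view* of period $t$ consists of the offset and of the cells visible from $t$, together with their depths and numbers $r_j$. It contains at most $N=(H+1)W^{K+2}$ cells.

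The view determines which items are active at each visible cell, because all ancestors of that cell are visible. It therefore determines whether $t$ is a breakpoint of item $i$. If so, Proposition 3 shows that it also determines:

- the segment $S=[t'+1,t]$, since $t'$ is the largest period below $t$ that ends a visible active major cell, or 0 if there is none;
- the period $\gamma(i,t')$, if $t'>0$;
- all cells inside $S$ where $i$ is active.

A *local choice* for this segment is a set of periods of $S$, all visible from $t$, that meets every active cell inside $S$. If $S$ is the first segment, the set must also contain a period no later than each demand of $i$ in $S$.

Conforming setup sets are exactly the unions of one local choice for each segment of each item. Indeed, it suffices to check (C1) on active cells with no active child, and each of these lies within a segment. Furthermore, (C1) supplies an earlier setup for every demand beyond the first segment. The booking periods of the demands in $S$ depend only on the view and the local choice, and they are visible from $t$.

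Say that a major cell $G$ *records* period $p$ if $p$ starts a cell between 0 and $K+1$ generations below $G$. A node in layer $t$ consists of a view of $t$, a value $v(t)$, and two counters $A(G,p)$ and $A'(G,p)$ for each major cell $G$ containing $t$ and each period $p$ that it records. The value and the counters are integers in $[0,D]$. The counter $A$ announces a volume in advance, and $A'$ accumulates the volume actually booked.

Layer 0 has one node, with value 0. The arcs into layer $t$ correspond to the ways of carrying out the following steps.

1. If $t=1$, choose the offset. Discard the cells that are no longer visible and the counters of the major cells that have ended.
2. Take the major cells $G$ starting at $t$, in order of depth. Extend the tree below $G$ to $K+1$ generations, or to depth $H$, in any way permitted by Definition 2, keeping all existing data. Choose $A(G,\cdot)$ and set $A'(G,\cdot)=0$.
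3. For each item with a breakpoint at $t$, make a local choice. Add the volume of each demand $(i,u)$ of its segment to $A'(G,\varphi(i,u))$. Here $G$ is the major cell of least depth that contains $t$ and records $\varphi(i,u)$.
4. Set $v(t)=v(t-1)+\sum_GA(G,t)$, where the sum is over the major cells that record $t$.
5. Require $A'(G,\cdot)=A(G,\cdot)$ for each major cell $G$ ending at $t$.

The length of an arc is the least number of setups in step 3 that realizes it. We store a minimizing collection of local choices with the arc.

Every path specifies a scheme and a conforming set $Z$ whose size is the length of the path. By step 5, all announcements are correct, so $v=\widetilde R_Z$. Property 1 now follows from (8).

Conversely, every scheme and conforming set $Z$ give a path with $v=\widetilde R_Z$ and length at most $|Z|$. Property 2 follows from Proposition 4.

A node is described by $O(NHJ)$ bits, and each item has at most $2^N$ local choices in step 3. For a given view, a dynamic program over the items finds the least number of setups producing each possible increment of the counters. It has at most $(D+1)^N$ states per item. The whole construction therefore takes time $2^{O(NHJ)}$, and $NHJ=(\Lambda/\eta)^{O(1/\eta)}$. ∎

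## 5. Approximation algorithms

### 5.1. Shared production capacity

*Proof of Theorem 1.* Put $\eta=\varepsilon/9$. Fix an integer optimal solution with setup vector $y^*$ and no final stock, and write $\ell^*=\sum_t\max_if^iy^{*i}_t\le z^*$.

*Forming classes.* Let $\mu$ be the largest number among all the setup costs and the holding costs of items that carry stock in this solution. Every item has a setup and stocks are integers, so $\mu\le z^*$.

The algorithm tries every cost coefficient that is at least $\max_if^i$ as a value of $\mu$. It discards infeasible trials and returns the cheapest solution found. We analyze the correct trial.

Items with $h^i>\mu$ carry no stock. Produce them lot-for-lot, remove them, and reduce the capacities accordingly. Let $z_0$ be their cost in the optimal solution, and put $z_1=z^*-z_0$.

Let $j_0$ be the least integer with $(1+\eta)^{j_0}\ge TD/\eta$. Round each remaining cost coefficient up to the nearest number $\mu(1+\eta)^{-j}$ with $j\in[0,j_0]$. A coefficient $\alpha$ becomes at most $(1+\eta)\alpha+\eta\mu/(TD)$. This leaves at most $(j_0+1)^2=(\Lambda/\eta)^{O(1)}$ classes.

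In the optimal solution, the setup variables sum to at most $TD$, and so do the stock variables. The rounded cost of the remaining items is thus at most $(1+\eta)z_1+2\eta\mu$. The sum over the periods of their largest rounded setup cost is at most $(1+\eta)\ell^*+\eta\mu$.

*Combining the networks.* Construct the network of Theorem 2 for each class. A node in layer $t$ of the combined network specifies, for each class $c$, a node in layer $t$ of its network and an integer $Q_c(t)$ with
$$v_c(t)\le Q_c(t)\le D_c(T).$$
We require $Q_c(0)=0$ and $Q_c(T)=D_c(T)$.

An arc consists of one arc for each class, such that no $Q_c$ decreases and the total increase is at most the remaining capacity of period $t$. If these arcs have lengths $\lambda_c$, the combined arc has length
$$\sum_cf_c\lambda_c+\sum_ch_c\big(Q_c(t)-D_c(t)\big)+\ell_t .$$
The combined network is acyclic and has size $\exp\big((\Lambda/\eta)^{O(1/\eta)}\big)$. We compute a shortest path.

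By Theorem 2(1), this path gives an aggregate plan whose cost is at most the path length. Proposition 2(2) converts it into a feasible solution. Restoring the original costs can only make that solution cheaper.

*Bounding the cost.* Apply Proposition 2(1) to the optimal solution. Then replace each setup set $Y_c$ by the path from Theorem 2(2). Since $v_c\le R_{Y_c}\le Q_c$, we obtain a path in the combined network. The cost of the returned solution is therefore at most
$$z_0+(1+\eta)\big[(1+\eta)z_1+2\eta\mu\big]+(1+\eta)\ell^*+\eta\mu\ \le\ (1+9\eta)z^*+\ell^*. \qquad ∎$$

The argument also covers joint setup costs, which may vary over time.

**Corollary 1.** *Theorem 1 remains true if an additional cost $g_t\ge0$ is paid in every period $t$ with positive production.*

*Proof.* Add $g_t$ to the arcs on which total production, including that of the removed items, is positive. Both conversions in Proposition 2 preserve the total production of each period. ∎

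### 5.2. Shared storage capacity

Next, suppose that production is uncapacitated and that (3) is replaced by $\sum_is^i_t\le U_t$. This problem is strongly NP-hard even with time-invariant setup costs and no holding costs (Akbalik, Penz, & Rapine, 2015). Here the additional setup in each period is not needed.

**Corollary 2.** *For integer demands and time-invariant nonnegative costs, the shared storage problem has a deterministic $(1+\varepsilon)$-approximation algorithm with the running time of Theorem 1. All storage bounds are respected exactly.*

*Proof.* For any setup set $Y$, producing each demand in period $\sigma_Y(i,u)$ minimizes all stocks. Some optimal solution has this form. It is integer, and the stock of class $c$ is $R_{Y_c}(t)-D_c(t)$.

Form classes and combine their networks as above, but put $Q_c=v_c$ and omit both $\ell_t$ and the production capacities. Keep only the nodes with
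$$\sum_c\big(v_c(t)-D_c(t)\big)\le U_t .$$
By Theorem 2(2), the optimal solution gives a path of length at most $(1+\eta)[(1+\eta)z_1+2\eta\mu]$. By Theorem 2(1), a shortest path gives setup sets $Z_c$ with $R_{Z_c}\le v_c$. Producing each demand in period $\sigma_{Z_c}(i,u)$ then respects the storage bounds and costs no more than the path. Adding $z_0$ gives at most $(1+\varepsilon)z^*$. ∎

## 6. A limit on the approximation ratio

Chen et al. (2025) ruled out an approximation scheme for fixed charge transportation with unit costs by a randomized reduction. We repeat their reduction with explicit small numbers, to confirm that the obstruction persists in the range covered by Theorem 1.

**Proposition 5.** *There is a constant $\alpha>1$ such that approximating (1)–(5) within $\alpha$ is NP-hard, even if $f^i=1$, $h^i=0$ and $D$ is polynomial in $T$.*

*Proof.* We use the following result of Petrank (1994). There are constants $b$ and $\beta>0$ such that, for three-dimensional matching with $3n$ elements, each in at most $b$ triples, it is NP-hard to distinguish between two cases: there is a perfect matching, or every matching has at most $(1-\beta)n$ triples. We may assume that the number $m$ of triples satisfies $n<m\le bn$.

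Give element $e\in[1,3n]$ the weight $w_e=e+28n^2e^2+(28n^2)^2e^3$. The total weight of three elements determines their first three power sums, and hence determines the elements. Let $M=1+3m\max_ew_e$.

Create an item with demand $M+w_e$ for each element. Create a period for each triple, with capacity equal to the total demand of its three items. One further item has the positive demand that makes total demand equal to total capacity. All demand occurs in the last period.

In every solution, all periods are full. Consider the bipartite graph of the item–period pairs with positive production. It has $3n+m+1$ vertices. By the choice of $M$, a component with $p$ periods that avoids the further item contains exactly $3p$ items. If $p=1$, these items form the triple of that period.

A perfect matching gives a solution of cost $m+2n$. In the other case there are at most $1+n-\beta n/2$ components, so the cost is at least $m+2n+\beta n/2$. The ratio is at least $1+\beta/(2b+4)$. ∎

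Thus, unless NP has quasi-polynomial algorithms, the ratio $2+\varepsilon$ in Theorem 1 cannot be replaced by $1+\varepsilon$.

## 7. Conclusions

We studied how much of a big-bucket problem with zero setup times and time-invariant costs must be considered at once to bound its gap. No fixed number of periods is enough for the relaxations of Section 2.1. For polynomially bounded integer demands, however, a view of polylogarithmically many periods together with class totals gives a factor $2+\varepsilon$. For these instances, the best ratio attainable in quasi-polynomial time therefore lies between a constant greater than one and $2+\varepsilon$, unless NP has quasi-polynomial algorithms.

Three questions remain open. We have not obtained a constant factor in polynomial time, and the networks constructed here are too large for direct computational use. Our running time is not quasi-polynomial in the input length when demands are exponentially large. Finally, the factor 2 arises only from the additional setup per period in Proposition 2, and we do not know whether it can be reduced.

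## References

Absi, N., & van den Heuvel, W. (2019). Worst case analysis of Relax and Fix heuristics for lot-sizing problems. *European Journal of Operational Research*, 279, 449–458.

Akartunalı, K., Fragkos, I., Miller, A. J., & Wu, T. (2016). Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS Journal on Computing*, 28, 766–780.

Akbalik, A., Penz, B., & Rapine, C. (2015). Multi-item uncapacitated lot sizing problem with inventory bounds. *Optimization Letters*, 9, 143–154.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 753–782.

Bansal, N., Chakrabarti, A., Epstein, A., & Schieber, B. (2006). A quasi-PTAS for unsplittable flow on line graphs. *Proceedings of STOC*, 721–729.

Barany, I., Van Roy, T. J., & Wolsey, L. A. (1984). Strong formulations for multi-item capacitated lot sizing. *Management Science*, 30, 1255–1261.

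Bitran, G. R., & Hax, A. C. (1977). On the design of hierarchical production planning systems. *Decision Sciences*, 8, 28–55.

Bitran, G. R., & Matsuo, H. (1986). The multi-item capacitated lot size problem: Error bounds of Manne's formulations. *Management Science*, 32, 350–359.

Chen, W.-H., & Thizy, J.-M. (1990). Analysis of relaxations for the multi-item capacitated lot-sizing problem. *Annals of Operations Research*, 26, 29–72.

Chen, Y., Li, S., & Liang, Z. (2025). Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Doostmohammadi, M., & Akartunalı, K. (2018). Valid inequalities for two-period relaxations of big-bucket lot-sizing problems: Zero setup case. *European Journal of Operational Research*, 267, 86–95.

Federgruen, A., Meissner, J., & Tzur, M. (2007). Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research*, 55, 490–502.

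Fernandez de la Vega, W., & Lueker, G. S. (1981). Bin packing can be solved within 1+ε in linear time. *Combinatorica*, 1, 349–355.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 130–136.

Lenstra, J. K., Shmoys, D. B., & Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 259–271.

Levi, R., Lodi, A., & Sviridenko, M. (2008). Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33, 461–474.

Li, S. (2016). Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. arXiv:1610.02056.

Manne, A. S. (1958). Programming of economic lot sizes. *Management Science*, 4, 115–135.

Miller, A. J., Nemhauser, G. L., & Savelsbergh, M. W. P. (2003). On the polyhedral structure of a multi-item production planning model with setup times. *Mathematical Programming*, 94, 375–405.

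Petrank, E. (1994). The hardness of approximation: Gap location. *Computational Complexity*, 4, 133–157.

van Hoesel, C. P. M., & Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26, 339–357.
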